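# Sharper Shapes From Blurred Pixels: Optimal Recovery With Tilted B-Spline Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** An in-focus camera with $N$ pixels cannot determine shapes with $C^s$ boundaries, $s>1$, with a worst-case area error smaller than order $N^{-s/2}$. We show that a suitable blur squares this accuracy. The kernel is a tensor-product B-spline of order $k$ and fixed width, and the pixel grid is tilted against it by an angle with badly approximable slope. We assume either that the blur is narrow compared with the features of the shape, or that the boundary has no straight segment parallel to a kernel axis. For $k\ge2$ and $1<s\le k$, every image with values in $[0,1]$ that reproduces the pixels is then within $O(N^{-s})$ of the shape in $L^1$, without any regularization. For all $k\ge1$ and $s>1$, the same rate holds for consistent shapes in the same smoothness class. No system of $N$ linear measurements has a better worst-case rate. For narrow blurs, this rate holds at all resolutions if and only if the slope is badly approximable. The results are asymptotic, and their constants are not explicit.

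## I. Introduction

A shape is determined by its boundary, but a camera spreads its pixels over an area. Of the $N=m^2$ pixels in a sharp picture, only about $m$ meet the boundary. The others record 0 or 1. It is natural to ask whether a shift-invariant filter followed by uniform sampling can make all $N$ pixels count.

The question is suggested by an experiment of Fatemi, Amini, Baboulaz and Vetterli [1]. They seek the consistent shape of least perimeter, a problem called $(P_0)$, and relax it to total variation minimization over consistent non-negative images, called $(P_1)$. When they stretch a biquadratic B-spline kernel over $40\times40$ pixels, the reconstruction remains accurate. They conclude that the grid matters more than the point spread function (PSF). We prove that, at high resolution, the choice of PSF can double the order of accuracy on the same grid.

### A. Related Works

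Exact recovery is known for finite-dimensional families of boundaries [2], [3]. For general $C^s$ boundaries, Cohen, Dolbeault, Mula and Somacal [4] and Cohen, Mula and Somacal [5] obtain the error $O(m^{-s})=O(N^{-s/2})$ from cell averages, for $s\le2$ and for higher $s$ respectively. This is the best rate for uniformly sampled pixels that we know of. Compressed sensing reaches nearly optimal rates for various signal classes by using random measurements [6], including random convolutions [7] and random Fourier samples of cartoon images [8]. Our measurements are deterministic, local and non-negative.

Several of our ingredients are classical. A function in the span of the kernels that has the sign pattern of a binary image certifies uniqueness among $[0,1]$-valued images; see Mao [9]. We use an approximate form of this principle. The figure of merit in Section III, and its use with Poisson summation, come from lattice cubature [10]. Tilting an edge against the sensor to obtain sub-pixel offsets is standard in camera calibration [11].

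These ingredients alone do not give the result. The blurred image has mixed smoothness, and Byrenheid, Kämmerer, Ullrich and Volkmer [12] showed that lattice sampling loses half of the optimal rate on such classes, because a horizontal wave can alias with a vertical one. Our main task is to show that this loss does not occur for shapes.

### B. Contributions

All upper bounds assume the admissibility condition of Definition 2.

- Theorem 1 bounds the error of *every* $[0,1]$-valued image by its pixel misfit and one arithmetic invariant of the grid, for kernels of order $k\ge2$. It covers $(P_0)$, and $(P_1)$ with the added constraint $I\le1$.
- Theorem 2 treats smooth consistent shapes for all orders $k\ge1$, including the box kernel, and all $s>1$.
- Theorem 3 shows that $N^{-s}$ is the best worst-case rate for any linear measurements. It also shows that in-focus kernels, and splines whose tilt is not badly approximable, fail to attain it.

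The central step is a rigidity argument. An error that escapes detection forces an arc of the boundary to be the graph of a rational function. We then locate such an arc that has both a critical point and a rational inverse, which is impossible.

### C. Organization of the paper

Section II fixes the model, and Section III proves three sampling estimates. Section IV presents the recovery theorems and the lower bounds. Section V concludes. The rigidity arguments are in the appendices.

## II. Problem Definition

We use coordinates $(x,y)$ aligned with the kernel. Images are bounded measurable functions that vanish outside $\Omega=[0,1]^2$, and $\langle v,u\rangle=\iint vu$. Fix an integer $k\ge1$ and a knot spacing $r>0$. The sampling kernel is

$$
\phi(x,y)=\beta(x)\beta(y),\qquad 
\beta(x)=\sum_{i=0}^k b_i\frac{(x-ir)_+^{k-1}}{(k-1)!},\qquad b_i=\frac{(-1)^i}{r^k}\binom ki .
$$

It is supported on $[0,kr]^2$ and has the knot set $\mathcal N=\{0,r,\dots,kr\}^2$. The orders $k=1,2,3$ give the box, bilinear and biquadratic kernels used in [1]. The spacing $r$ stays fixed as the grid is refined.

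A *grid* is a translate $\mathcal G$ of a lattice $\Lambda$ with cell area $|\Lambda|$. The blurred version of an image $v$ and the size of its samples are

$$
F_v(z)=\iint v(p)\,\phi(p-z)\,dp,\qquad 
\nu(v)=|\Lambda|\sum_{z\in\mathcal G}|F_v(z)| .
$$

The pixels are the values $F_v(z)$, $z\in\mathcal G$. An image $I$ is *consistent* with a shape $S$ if $\nu(I-\chi_S)=0$.

The *camera grid* with tilt $\theta$ has lattice $m^{-1}\mathbb Z^2$ rotated by $\theta$. We put $N=m^2$. The number of pixels whose kernels meet $\Omega$ is asymptotic to $(1+kr)^2N$.

By $C^s$ we mean the functions whose derivatives of order less than $s$ are bounded, those of order $\lceil s\rceil-1$ being Hölder with exponent $s-\lceil s\rceil+1$.

**Definition 1.** For $s>1$, the class $\mathcal K(s,R)$ consists of the sets $S=\{\psi>0\}\subset\Omega$ with
$$
\|\psi\|_{C^s(\mathbb R^2)}\le R,\qquad |\psi|+|\nabla\psi|\ge1 .
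$$

Such shapes may have several components and holes. Since $\nabla\psi$ has a uniform modulus of continuity, there is $r_0=r_0(s,R,k)>0$ such that the normals at any two boundary points within distance $2kr_0$ differ by less than $\pi/8$.

**Definition 2.** A shape $S\in\mathcal K(s,R)$ is *admissible* if one of the following holds:

- **(A)** $r\le r_0$;
- **(B)** $\partial S$ contains no horizontal or vertical line segment.

Under (A), the whole class is admissible. Condition (B) allows any blur width, and holds for all but countably many orientations of a given shape. Constants in the upper bounds depend only on $k,r,s,R$ under (A), and also on $S$ under (B). They never depend on the grid or on the reconstructed image.

## III. Sampling Lattices

Let $\Lambda^*$ be the dual lattice, and define
$$
\delta^{-1}=\min_{(\xi,\eta)\in\Lambda^*\setminus\{0\}}(1+|\xi|)(1+|\eta|).
$$
This is a form of the Zaremba index [10].

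Recall that $\tan\theta$ is *badly approximable* if $|q_1-q_2\tan\theta|\ge c/|q|$ for all $q\in\mathbb Z^2\setminus\{0\}$. Quadratic irrationals have this property, so $\theta=30^\circ$ is an example. The dual vectors of the camera grid are
$$
m\,(q_1\cos\theta-q_2\sin\theta,\;q_1\sin\theta+q_2\cos\theta).
$$
In modulus, the larger coordinate is at least $m|q|/\sqrt2$. For a badly approximable slope, the smaller is at least $c'm/|q|$. Therefore

$$
\delta\le C_\theta N^{-1}\quad\text{if $\tan\theta$ is badly approximable.}\tag{1}
$$

The next two lemmas concern a sequence of grids $\mathcal G_j$, with associated $\Lambda_j,\delta_j,\nu_j$, and lengths $\ell_j$ such that

$$
\ell_j\to0,\qquad \delta_j/\ell_j\to0.\tag{2}
$$

All rectangles are parallel to the axes.

**Lemma 1.** *Assume (2) and fix $L>0$. For large $j$, every rectangle $Q$ with sides $\ell_j$ and $L$, and every polynomial $P$ of degree less than $k$ in each variable, satisfy*
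$$
\tfrac12\iint_Q|P|\le|\Lambda_j|\sum_{z\in\mathcal G_j\cap Q}|P(z)|\le2\iint_Q|P| .
$$
*Moreover, for each $\alpha\in\mathbb R$ there are vectors*
$$
\lambda_j=(\alpha_j,\gamma_j)\in\Lambda_j,\qquad \alpha_j\to\alpha,\qquad|\gamma_j|\le\ell_j.\tag{3}
$$

**Proof.** Rescale $Q$ to the unit square. For fixed $T$ and large $j$ we have $(1+T/\ell_j)(1+T/L)<1/\delta_j$. Hence the shortest nonzero dual vector of the rescaled lattice tends to infinity. By Poisson summation, the normalized counting measures of the rescaled grids converge vaguely to Lebesgue measure, uniformly in the position of $Q$. The inequalities follow because the polynomials form a finite-dimensional space.

Taking $P=1$ and the grid $\Lambda_j$ shows that $[\alpha,\alpha+L]\times[0,\ell_j]$ eventually meets $\Lambda_j$. Letting $L\to0$ slowly gives (3). ∎

Put $K=2k-1$ and $c_l=(-1)^{K-l}\binom Kl$, and write
$$
\Delta_\lambda^KF=\sum_{l=0}^Kc_lF(\cdot+l\lambda).
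$$
These differences remove the aliasing between the two axes, provided that the knots avoid the support of the image.

**Lemma 2.** *Assume (2) and (3). Let $B=X\times Y$ be an open rectangle, and let $B_0$ be a compact rectangle with $B_0+(l\alpha,0)\subset B$ for $0\le l\le K$. For large $j$, every image $v$ that vanishes on $B+\mathcal N$ satisfies*
$$
\|\Delta^K_{\lambda_j}F_v\|_{L^1(B_0)}\le C\big(\nu_j(v)+\ell_j^k\|v\|_1\big).
$$

**Proof.** We drop the index $j$ and write $F=F_v$. On $B$,
$$
\partial_x^k\partial_y^kF=\sum_{i,l} b_ib_l\,v(\cdot+(ir,lr))=0 .
$$
Let $A$ be the Lagrange interpolant of $F$ in $y$ at $k$ fixed nodes of $Y$. Then $H=F-A$ is a polynomial of degree less than $k$ in $x$ on $B$, as in blending interpolation [13].

For each fixed $y$,
$$
\partial_x^kF(x,y)=(-1)^k\sum_ib_i\int v(x+ir,y')\beta(y'-y)\,dy'
$$
has $L^1(dx)$ norm at most $C\|v\|_1$. The symmetric bound holds for $\partial_y^kF=\partial_y^kH$. Expressing $A$ and $H$ through their values at interpolation nodes gives

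$$
\int_X\sup_{y\in Y}|\partial_x^kA|\,dx+\int_Y\sup_{x\in X}|\partial_y^kH|\,dy\le C\|v\|_1.\tag{4}
$$

Let $B_1$ be a slight enlargement of $B_0$. The Taylor polynomial of $H$ in $y$ of degree $k-1$ has total degree at most $2k-2$, so $\Delta_\lambda^K$ annihilates it. Thus, on $B_1$,
$$
|\Delta^K_\lambda H(x,y)|\le C\ell^{k-1}\int_{|y'-y|\le K\ell}\sup_{x'\in X}|\partial_y^kH(x',y')|\,dy' .
$$
By (4), the integral of $|\Delta_\lambda^KH|$ over $B_1$ is at most $C\ell^k\|v\|_1$. By Lemma 1 with $P=1$, the same holds for its sum over $\mathcal G\cap B_1$ with weight $|\Lambda|$.

Since $\lambda\in\Lambda$, the weighted sum of $|\Delta_\lambda^KF|$ is at most $2^K\nu(v)$. Hence $G=\Delta^K_\lambda A$ satisfies
$$
|\Lambda|\sum_{\mathcal G\cap B_1}|G|\le C\big(\nu(v)+\ell^k\|v\|_1\big).
$$

Cover $B_0$ by disjoint rectangles $Q=X'\times Y_0\subset B_1$, where $|X'|=\ell$ and $Y_0$ is fixed. On $Q$, the function $G$ differs from its Taylor polynomial in $x$ of degree $k-1$ by at most $\ell^{k-1}e_Q$, where $e_Q=\int_{X'}\sup_{y\in Y_0}|\partial_x^kG|\,dx$. Applying Lemma 1 to that polynomial yields
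$$
\|G\|_{L^1(Q)}\le2|\Lambda|\sum_{\mathcal G\cap Q}|G|+C\ell^ke_Q .
$$
Sum over $Q$, use (4), and add the bound for $\Delta_\lambda^KH$. ∎

For $k\ge2$, set
$$
\sigma=\min(s,k)>1,\qquad \|v\|_*=\sup\{\langle v,u\rangle:\|u\|_{C^\sigma}\le1\}.
$$

**Lemma 3.** *Let $k\ge2$, $\delta\le1/8$ and $\delta\le\ell\le1$. For every $u\in C_c^\infty(\mathbb R^2)$ and every image $v$,*
$$
|\langle v,u\rangle|\le C_u\big(\nu(v)+\delta\ell^{k-1}\|v\|_1+\delta^k\ell^{-\sigma}\|v\|_*\big).
$$

**Proof.** The locally finite sum
$$
U=r^{2k}\sum_{i,l\ge0}\binom{i+k-1}{i}\binom{l+k-1}{l}u(\cdot-(ir,lr))
$$
satisfies $(\partial_x^k\partial_y^kU)*\phi=u$. After a cutoff, we obtain $a\in C_c^\infty$ with $a*\phi=u$ on $\Omega$. Fix $z_0\in\mathcal G$. For $p\in\Omega$, Poisson summation gives
$$
|\Lambda|\sum_{z\in\mathcal G}a(z)\phi(p-z)=u(p)+\sum_{\omega\in\Lambda^*\setminus\{0\}}e^{2\pi i\omega\cdot(z_0-p)}a_\omega(p),
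$$
where $a_\omega(p)=\iint a(p-w)\phi(w)e^{2\pi i\omega\cdot w}dw$. The pairing of the left side with $v$ is at most $\|a\|_\infty\nu(v)$ in modulus.

The derivatives $\partial_x^i\partial_y^l\phi$ with $i,l\le k$ are finite measures. Hence, for $\omega=(\xi,\eta)$,
$$
\|a_\omega\|_{C^k}\le C(1+|\xi|)^{-k}(1+|\eta|)^{-k}.
$$

Group the frequencies into dyadic blocks $D\le1+|\xi|<2D$, $D'\le1+|\eta|<2D'$. By symmetry we consider $D\ge D'$. A block contains a nonzero dual vector only if $4DD'>1/\delta$. It then contains at most $C\delta DD'$ of them, because a rectangle with sides at least 1 and area at most $1/(8\delta)$ contains at most one.

Summing over $D'$, the blocks with a given $D$ contribute to the pairing with $v$ at most
$$
C\delta\max(D,1/\delta)^{1-k}\,\min\big(\|v\|_1,\;D^\sigma\|v\|_*\big).
$$
Use the second entry of the minimum for $D\le1/\ell$ and the first for $D>1/\ell$. Summing the two geometric series completes the proof. ∎

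## IV. Consistent Shape Recovery

### A. Theoretical Results

**Theorem 1.** *Let $k\ge2$, $s>1$ and $\sigma=\min(s,k)$, and let $S\in\mathcal K(s,R)$ be admissible. For every grid and every image $I$ with $0\le I\le1$,*
$$
\|I-\chi_S\|_1\le C\Big(\delta^{\sigma}+\nu(I-\chi_S)^{\frac{\sigma}{\sigma+k}}\Big).
$$
*In particular, if $s\le k$ and the camera grid has badly approximable slope, every consistent $[0,1]$-valued image is within $O(N^{-s})$ of $\chi_S$.*

If the reconstruction is itself a smooth shape, the restrictions on $k$ disappear.

**Theorem 2.** *Let $k\ge1$ and $s>1$, and let $S\in\mathcal K(s,R)$ be admissible. For every grid, every consistent shape $S'\in\mathcal K(s,R)$ satisfies*
$$
|S\triangle S'|\le C\delta^s .
$$

Theorem 2 is proved in Appendix B. Theorem 1 rests on the following estimate, proved in Appendix A.

**Lemma 4.** *Under the assumptions of Theorem 1, there is a constant $T$ such that $v=I-\chi_S$ satisfies*
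$$
\|v\|_*\le T\big(\ell^\sigma\|v\|_1+\ell^{\sigma-k}\nu(v)\big)\qquad\text{whenever }T\delta\le\ell\le1 .
$$

**Proof of Theorem 1.** Since $0\le I\le1$, we have $\psi v\le0$. Therefore
$$
\iint|\psi||v|=-\langle v,\psi\rangle\le C\|v\|_* .
$$

Cover $\Omega$ by small squares of a fixed size. On each square that meets $\{|\psi|<1/2\}$, one partial derivative of $\psi$ is bounded away from zero. Hence $|\Omega\cap\{|\psi|<t\}|\le Ct$ for all $t>0$. As $|v|\le1$, this gives $\|v\|_1\le Ct+C\|v\|_*/t$. Optimizing in $t$ yields $\|v\|_1^2\le C\|v\|_*$.

Take $\ell=\max\big(T\delta,\nu(v)^{1/(\sigma+k)}\big)$. If $\ell>1$, the claim is trivial. Otherwise Lemma 4 gives
$$
\|v\|_1^2\le C\big(\ell^\sigma\|v\|_1+\ell^{2\sigma}\big),
$$
so $\|v\|_1\le C\ell^\sigma$. The last assertion follows from (1). ∎

For admissible shapes, $k\ge2$ and a badly approximable slope, Theorem 1 has three consequences.

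1. All solutions of $(P_0)$, and all solutions of $(P_1)$ with the added constraint $I\le1$, are within $O(N^{-\sigma})$ of the true shape and of each other. The reducibility condition of [1] is not needed.
2. These solutions are nearly binary, since $\iint I(1-I)\le\|I-\chi_S\|_1$. Thresholding at $1/2$ at most doubles the error.
3. Pixel errors of size $O(N^{-\sigma-k})$ do not change the rate, so $O(\log N)$ bits per pixel suffice. One may minimize the $\ell_1$ pixel misfit over $[0,1]$-valued images that are constant on squares of side about $N^{-\sigma-k}$. The cell averages of $\chi_S$ have misfit $O(N^{-\sigma-k})$, so this linear program of polynomial size attains the rate.

### B. The Blur and Tilt Requirements

For a given measurement system, let $E$ be the supremum of $|S\triangle S'|$ over pairs in $\mathcal K(s,R)$ with identical measurements. Every reconstruction method has worst-case error at least $E/2$.

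**Theorem 3.** *Let $s>1$ and let $R\ge R_0(s)$ be sufficiently large.*

1. *For any $n$ integrable sampling kernels, $E\ge c\,n^{-s}$.*
2. *For the camera grid with any integrable PSF whose support has diameter at most $D/m$, $E\ge c_DN^{-s/2}$.*
3. *For the camera grid with the kernel $\phi$, $E\ge c_\theta N^{-s/2}$ for large $N$ if $\tan\theta$ is rational or infinite. If $\tan\theta$ is irrational but not badly approximable, then $\limsup_{m\to\infty}N^sE=\infty$.*

**Proof.** We use the Borsuk–Ulam argument behind the Hobby–Rice theorem [14]. For $a$ on the unit sphere of $\mathbb R^{n+1}$, cut $[1/4,3/4]$ into consecutive intervals of lengths $a_i^2/2$. Let $e_a$ equal $\operatorname{sign}a_i$ on the $i$th interval and vanish elsewhere.

Let $w_a$ be $c\,t^s$ times the mollification of $e_a$ at radius $t=1/(8n+16)$, with $c$ small and fixed. Then $w_a\in C_c^\infty(0,1)$ has small $C^s$ norm, $|w_a|\le ct^s$, and $\|w_a\|_1\ge ct^s/4$. For integrable $f_1,\dots,f_n$, the map
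$$
a\mapsto\big(\langle\chi_{\{y<w_a(x)\}}-\chi_{\{y<-w_a(x)\}},f_i\rangle\big)_{i\le n}
$$
is odd and continuous, so it has a zero.

Now fix a smooth shape in the interior of $\Omega$ whose boundary contains a horizontal segment, with a defining function that is affine near that segment. For $R$ large, all small $C^s$ displacements supported in the middle of the segment remain in $\mathcal K(s,R)$. Inserting the graphs $\pm w_a$, after a fixed rescaling, proves part 1.

In part 2, only $O(m)$ kernels come within $1/m$ of the segment. Take $n$ to be a large multiple of $m$. The displacements stay in this strip, and part 2 follows.

For part 3, suppose that $\Lambda^*$ contains a vector $(\xi,\eta)$ with $|\xi|$ large and
$$
|\eta|\le c_0=\frac1{2(k+1)(kr+1)} .
$$
On $\mathcal G$, the quantity $\xi x+\eta y$ is constant modulo 1. For the kernels meeting $\Omega$, the abscissas $x$ of the vertical knot lines therefore have $\xi x\bmod1$ in $k+1$ arcs of total length at most $1/2$. These lines leave gaps of length $\rho=1/(2(k+1)|\xi|)$, repeating with period $1/|\xi|$. Since $(-\eta,\xi)\in\Lambda^*$, the same holds for the horizontal knot lines.

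After moving the middle of the segment by $O(1/|\xi|)$, we may thus assume that it bisects at least $c|\xi|$ disjoint squares of side $\rho$, on each of which all kernels are polynomials. Choose $w_a$ for the $k^2$ monomials $x^iy^l$, $i,l<k$, on $[0,1]\times[-1,1]$. Insert a translate of $\pm\rho^sw_a(\cdot/\rho)$ in every square. The two resulting shapes have the same pixels, so $E\ge c|\xi|^{-s}$.

For a rational or infinite slope, we can take $\eta=0$ and $|\xi|=O(m)$. For an irrational slope that is not badly approximable, there are integer vectors $q\neq0$ such that $e=|q_1\sin\theta+q_2\cos\theta|$ satisfies $|q|e\to0$. With $m=\lfloor c_0/e\rfloor$, we get $|\eta|\le c_0$ and $|\xi|\le m|q|=o(m^2)$. ∎

Combining (1) with Theorems 2 and 3 gives the following characterization.

**Corollary 1.** *Let $k\ge1$, $s>1$, $R\ge R_0(s)$ and $r\le r_0(s,R,k)$. The minimax $L^1$ error over $\mathcal K(s,R)$ for the camera grid with kernel $\phi$ is $\Theta(N^{-s})$ if and only if $\tan\theta$ is badly approximable.*

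## V. Conclusion

For admissible shapes, a fixed B-spline blur and a badly approximable tilt let $N$ uniform pixels determine a $C^s$ boundary to order $N^{-s}$. No linear measurements have a better worst-case order. When $k\ge2$ and $s\le k$, consistency and the bounds $0\le I\le1$ are enough to reach it.

Our constants come from compactness, and the guarantee needs precise pixel values. We therefore do not claim a gain at any particular resolution or noise level. We have not treated $(P_1)$ without the upper bound, boundaries with corners, or PSFs other than splines. The uniform disc, which models defocus by a round aperture, is a natural next case.

## Appendix A: Proof of Lemma 4

Fix an even $\kappa\in C_c^\infty(\mathbb R)$ with integral 1 and vanishing moments of orders $1,\dots,\lceil s\rceil$. Put $\kappa_t=t^{-1}\kappa(\cdot/t)$.

**Step 1: Normalization.** Suppose that the lemma fails for $T=1,2,\dots$. We obtain grids, lengths $\ell_j$, defining functions $\psi_j$ and rescaled errors $v_j$ such that $\delta_j/\ell_j\to0$ and

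$$
\|v_j\|_*=1,\qquad \psi_jv_j\le0,\qquad \ell_j^\sigma\|v_j\|_1\to0,\qquad \nu_j(v_j)=o(\ell_j^{k-\sigma}).\tag{5}
$$

Since $\|v_j\|_1\ge1$, we have $\ell_j\to0$, so (2) holds. After passing to a subsequence, $\psi_j\to\psi$ locally in $C^1$, and $\psi$ defines an admissible shape. Under (B), we simply take $\psi_j=\psi$. Let $\Gamma_j$ and $\Gamma$ be the zero sets.

Lemma 3 and (5) give
$$
\langle v_j,u\rangle=o(\ell_j^{k-\sigma})\qquad\text{for each }u\in C_c^\infty.\tag{6}
$$
Choose $u$ supported off $\Gamma$, with the sign of $-\psi$. The sign condition in (5) then yields
$$
\iint_Q|v_j|=o(\ell_j^{k-\sigma})\qquad\text{for each compact $Q$ disjoint from }\Gamma.\tag{7}
$$

**Step 2: The obstruction set.** Call a sequence of functions of one or two variables *null* if it is bounded in $C^\sigma$, is supported in a fixed compact set, and tends uniformly to zero. Since $\sigma>1$, it also tends to zero in $C^1$. Multiplication by a sequence bounded in $C^\sigma$ preserves nullity.

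Call a point *clean* if it has a neighborhood such that $\langle v_j,u_j\rangle\to0$ for every null sequence supported there. Let $Z$ be the set of points that are not clean. It is closed, and $Z\subset\Gamma$ by (7). By a partition of unity, $\langle v_j,u_j\rangle\to0$ for every null sequence supported in a fixed compact set that misses $Z$. We shall prove that $Z$ is empty.

The pairing with a null sequence depends asymptotically only on its trace:
$$
(u_j)\text{ null and }u_j|_{\Gamma_j}=0\quad\Longrightarrow\quad\langle v_j,u_j\rangle\to0.\tag{8}
$$
Indeed, from a point where $|\psi_j|<1/2$, steepest descent of $|\psi_j|$ reaches $\Gamma_j$ within length $2|\psi_j|$. Hence $|u_j|\le C\|u_j\|_{C^1}|\psi_j|$ everywhere. Also $\iint|\psi_j||v_j|\le C$ by (5), which proves (8).

**Step 3: Exposed and regular points.** Call $p\in Z$ *exposed* if $Z\cap(p+[0,\infty)^2)=\{p\}$.

Call $p\in\Gamma$ *$x$-regular* if its tangent is not vertical and there are arbitrarily small $t>0$ for which $p-(0,t)+\mathcal N$ misses $\Gamma$. Define *$y$-regular* by exchanging the coordinates.

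For each knot, the values of $t$ that place it on $\Gamma$ form a closed set. That set has interior only if $\Gamma$ contains a vertical segment on the corresponding line $x=p_x+ir$. A finite union of closed nowhere dense sets is nowhere dense. This has two consequences.

- **(R1)** Every point of $\Gamma$ is $x$-regular or $y$-regular. This is immediate under (B). Under (A), the part of $\Gamma$ within distance $2kr$ of the point has either no vertical tangent or no horizontal tangent.
- **(R2)** A point with a non-vertical tangent is $x$-regular unless its abscissa lies in a fixed countable set. This holds because $\Gamma$ has only countably many maximal vertical segments.

Let $p$ be exposed and $x$-regular. Choose an open rectangle $W\ni p$ with sides less than $r/2$, in which $\Gamma$ and, for large $j$, $\Gamma_j$ are graphs $y=g(x)$ and $y=g_j(x)$. The $g_j$ are bounded in $C^s$ and converge to $g$ in $C^1$. Take $\zeta\in C_c^\infty(W)$ equal to 1 on an open neighborhood $W'$ of $p$.

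By compactness and regularity, there is a small $t>0$ such that the quadrant
$$
\Pi=p-(2t,2t)+[0,\infty)^2
$$
meets $Z$ only inside $W'$, and $p-(0,t)+\mathcal N$ misses $\Gamma$. Choose an open rectangle $B=X\times Y\subset W\cap\Pi$ around $p-(0,t)$ so small that:

- $\overline B+\mathcal N$ misses $\Gamma$;
- the graph of $g$ over $\overline X$ lies in $W'$, strictly above $\overline Y$.

For $f$ compactly supported in $X$, put
$$
L_j(f)=\langle v_j,\,f(x)\zeta(x,y)\rangle .
$$
By (8), a point $(x_0,g(x_0))$ with $x_0\in X$ is clean if and only if $L_j(f_j)\to0$ for all null sequences supported in some fixed neighborhood of $x_0$. In that case we call $x_0$ clean.

**Step 4: Two local relations.** Fix $\alpha$ and vectors $\lambda_j$ as in (3). Let $(a_j)$ be null and supported in a compact interval $X_0$, where $X_0+l\alpha\subset X$ for $0\le l\le K$. We claim that

$$
L_j\big(g_j^{\,e}f_j\big)\to0\quad(e=0,1),\qquad\text{where } f_j=\sum_{l=0}^Kc_l\,a_j(\cdot-l\alpha_j).\tag{9}
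$$

Remove from $v_j$ its part on $B+\mathcal N$. By (7) and Lemma 1, this changes $\nu_j(v_j)$, and changes $F_{v_j}$ uniformly, by $o(\ell_j^{k-\sigma})$. Lemma 2 and (5) therefore give
$$
\|\Delta_{\lambda_j}^KF_{v_j}\|_{L^1(B_0)}=o(\ell_j^{k-\sigma})\tag{10}
$$
for every rectangle $B_0$ allowed in that lemma.

The functions $\tilde a_j=a_j*\kappa_{\ell_j}$ satisfy
$$
\|\tilde a_j-a_j\|_\infty\le C\ell_j^\sigma,\qquad\|\tilde a_j^{(k)}\|_\infty\le C\ell_j^{\sigma-k}.
$$
Take $h\in C_c^\infty(Y)$ and set $q=h*\beta$. Integrating $\Delta_{\lambda_j}^KF_{v_j}$ against $\tilde a_j^{(k)}(x)h(y)$ and using (10), we obtain
$$
\Big\langle v_j,\ \sum_{i,l}b_ic_l\,\tilde a_j(x-ir-l\alpha_j)\,q(y-l\gamma_j)\Big\rangle\to0 .
$$
Replacing $\tilde a_j$ by $a_j$ costs $O(\ell_j^\sigma\|v_j\|_1)=o(1)$. Dropping the shifts $l\gamma_j$ then changes the test function by $O(\ell_j)$ in $C^\sigma$, which also costs $o(1)$. Thus $\langle v_j,u_j\rangle\to0$ for the null sequence
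$$
u_j(x,y)=q(y)\sum_{i=0}^kb_if_j(x-ir).
$$

This sequence is supported in $\Pi$, so $(1-\zeta)u_j$ is supported in a fixed compact set missing $Z$. Hence $\langle v_j,\zeta u_j\rangle\to0$. Only the term $i=0$ meets $W$, and (8) gives $L_j\big((q\circ g_j)f_j\big)\to0$.

For $x\in X$, $y'\in Y$ and large $j$, we have $0<g_j(x)-y'<r$. Consequently
$$
q(g_j(x))=\frac{b_0}{(k-1)!}\int h(y')\,(g_j(x)-y')^{k-1}dy' .
$$
The moments of $h$ can be prescribed freely, so this can be any polynomial in $g_j(x)$ of degree less than $k$. Since $k\ge2$, (9) follows.

**Step 5: The graph over $X$ lies in $Z$ and is rational.** The clean points of $X$ form an open set that does not contain $p_x$. Suppose it is nonempty. Then one of its components has an endpoint $x_0\in X$, which is not clean.

Choose a small $\alpha$, of the appropriate sign, such that $x_0+l\alpha$ is clean for $1\le l\le K$. For null $(a_j)$ supported near $x_0$, relation (9) with $e=0$ gives $L_j(a_j)\to0$. So $x_0$ is clean, a contradiction. Hence the whole graph over $X$ lies in $Z$.

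Next take a progression $x_n=x_0+n\alpha$, $0\le n\le M$, in $X$, with $M\ge K$ and $\alpha>0$. Define a matrix with columns indexed by $n$, and rows indexed by $e\in\{0,1\}$ and $0\le i\le M-K$:
$$
\mathbf M_j(x)_{(e,i),n}=c_{n-i}\,g_j(x+n\alpha_j)^e .
$$
Here $c_l=0$ outside $0\le l\le K$. Let $\mathbf M(x)$ be its limit as $j\to\infty$.

Suppose that $\mathbf M(x_0)$ is injective. Apply Cramer's rule to an invertible square submatrix. On a fixed neighborhood of $x_0$ and for large $j$, it gives functions $w_j^{e,i}$, bounded in $C^\sigma$, such that
$$
\sum_{e,i}w_j^{e,i}(x)\,\mathbf M_j(x)_{(e,i),n}=\begin{cases}1,&n=0,\\0,&n>0.\end{cases}
$$
For any null $(a_j)$ supported near $x_0$, collecting the terms with $i+l=n$ gives the exact identity
$$
a_j(x)=\sum_{e,i}g_j(x)^e\sum_{l=0}^Kc_l\,(w_j^{e,i}a_j)\big(x-(i+l)\alpha_j\big).
$$
Each summand indexed by $(e,i)$ has the form in (9). Thus $L_j(a_j)\to0$, which is impossible because $x_0$ is not clean.

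Therefore $\mathbf M(x_0)$ has a nonzero kernel vector $(z_n)$. Both $(z_n)$ and $(g(x_n)z_n)$ have vanishing $K$th differences. So there are polynomials $P\neq0$ and $Q$, of degree less than $K$, with $gP=Q$ on the progression.

Let the progressions become dense in $X$, normalize the pairs $(P,Q)$, and pass to a limit. We obtain $gP=Q$ on $X$ with $(P,Q)\ne(0,0)$. Then $P\neq0$, so $g$ is rational.

We have shown that near an exposed $x$-regular point, $Z$ coincides with $\Gamma$ and is the graph of a rational function of $x$. The same statement holds with $x$ and $y$ exchanged.

**Step 6: $Z$ is empty.** Otherwise, let $p$ be the highest of the rightmost points of $Z$. It is exposed. It cannot be $x$-regular, since Step 5 would give points of $Z$ to its right. By (R1), it is $y$-regular.

Near $p$, the set $Z$ is therefore an arc $x=f(y)$ with $f$ rational. By the choice of $p$,
$$
f'(p_y)=0,\qquad f(y)<p_x\ \text{ for }y>p_y\text{ on the arc}.\tag{11}
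$$
Hence $f$ is nonconstant, and $f'<0$ on an interval just above $p_y$.

The points of the arc just above $p$ are exposed. Indeed, by compactness their quadrants meet $Z$ only near $p$, and there $f$ is strictly decreasing for $y>p_y$. By (R2), one of these points is $x$-regular.

Step 5 now gives a rational function $g$ with $g(f(y))=y$ on an interval, and hence identically. Degrees of rational functions multiply under composition, so $f$ has degree one. Such a function has no critical point, which contradicts (11).

**Step 7: The contradiction.** Since $\|v_j\|_*=1$, there are functions $u_j$, bounded in $C^\sigma$ and supported in a fixed compact set, with $\langle v_j,u_j\rangle\ge1/2$. Along a subsequence, $u_j$ converges uniformly to some $u\in C^\sigma$.

Let $u^t$ be the mollification of $u$ at scale $t$. By (6), we can let $t_j\to0$ so slowly that $\langle v_j,u^{t_j}\rangle\to0$. The sequence $u_j-u^{t_j}$, extended by zero off the subsequence, is null. As $Z$ is empty, its pairing with $v_j$ tends to zero. Thus $\langle v_j,u_j\rangle\to0$ along the subsequence, a contradiction. ∎

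## Appendix B: Proof of Theorem 2

Suppose there are grids and consistent pairs $S_j,S'_j$ such that $\varepsilon_j=|S_j\triangle S_j'|$ satisfies $\varepsilon_j/\delta_j^s\to\infty$. Then $\delta_j\to0$. Pass to a subsequence on which both sequences of defining functions converge locally in $C^1$.

The grids become dense by Lemma 1, so the two limit shapes have the same blurred image. Since $\hat\phi\ne0$ almost everywhere, the limit shapes coincide. Let $\Gamma$ be their boundary. It satisfies (R1) and (R2), and $\varepsilon_j\to0$.

Put $v_j=(\chi_{S_j'}-\chi_{S_j})/\varepsilon_j$. Its support approaches $\Gamma$. Along a further subsequence, $|v_j|\,dx\,dy$ converges weakly to a probability measure $\mu$ on $\Gamma$. Choose scales
$$
\delta_j\ll\ell_j\ll t_j\ll\varepsilon_j^{1/s}.
$$

Near a point with a non-vertical tangent, the two boundaries are graphs of functions $g_j,\tilde g_j$ that are bounded in $C^s$. Set $w_j=(\tilde g_j-g_j)/\varepsilon_j$. In this chart, the vertical integral of $v_j$ is $\pm w_j$, and $|w_j|\,dx$ converges to the $x$-marginal of $\mu$. Locally,
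$$
\|w_j-w_j*\kappa_{t_j}\|_\infty\le Ct_j^s/\varepsilon_j\to0.\tag{12}
$$

*The case $k\ge2$.* Lemma 4 gives $\|v_j\|_*\le T\ell_j^\sigma$. Test $v_j$ against $(a*\kappa_{t_j})(x)$ times a fixed cutoff in $y$, where $|a|\le1$ is supported in a compact subinterval of the chart. These test functions have $C^\sigma$ norm $O(t_j^{-\sigma})$. Hence, locally,
$$
\|w_j*\kappa_{t_j}\|_1\le C(\ell_j/t_j)^\sigma\to0 .
$$
By (12), $\mu$ vanishes in the chart. The same holds for graphs over $y$, so $\mu=0$, a contradiction.

*The case $k=1$.* Let $Z=\operatorname{supp}\mu$, and let $p\in Z$ be exposed and $x$-regular. Choose $\zeta$, $\Pi$ and $B=X\times Y$ as in Step 3. For large $j$, $v_j$ vanishes on $B+\mathcal N$. The mass of $(1-\zeta)v_j$ in $\Pi$ tends to zero, so
$$
\partial_xF_{v_j}(x,y)=\mp r^{-2}w_j(x)+o(1)\quad\text{in }L^1(B).
$$

Lemma 2 gives $\|\Delta_{\lambda_j}F_{v_j}\|_{L^1(B_0)}\le C\ell_j$. Convolve in $x$ with $(\kappa_{t_j})'$, whose $L^1$ norm is $O(1/t_j)$, and use (12). We find that
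$$
w_j(\cdot+\alpha_j)-w_j\to0\quad\text{in }L^1_{\rm loc}\big(X\cap(X-\alpha)\big).
$$
The $x$-marginal of $\mu$ in the chart is thus invariant under translations within $X$. So near $p$, the measure $\mu$ is a positive multiple of $|dx|$ on $\Gamma$. Likewise, it is a positive multiple of $|dy|$ near an exposed $y$-regular point.

Take the highest rightmost point $p$ of $Z$. As in Step 6, it is $y$-regular. Near $p$, the set $Z$ is a $C^1$ arc $x=f(y)$ that satisfies (11), and $\mu=c\,|dy|$ on this arc.

For small $\tau>0$, maximize $f(y)+\tau y$ over a fixed short interval $[p_y,p_y+\eta]$. By (11), a maximizer $y_1$ is interior and tends to $p_y$ as $\tau\to0$. Moreover, $f'(y_1)=-\tau$, and $f(y)<f(y_1)$ for $y_1<y\le p_y+\eta$.

Let $(y_0,y_1]$ be the maximal interval ending at $y_1$ on which $f'<0$. Then $y_0\ge p_y$ and $f'(y_0)=0$. For small $\tau$, all points of the arc over this interval are exposed. By (R2), all but countably many are $x$-regular. Near each of those, $\mu$ is a positive multiple of both $|dx|$ and $|dy|$, so $f'$ is locally constant.

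The continuous function $f'$ therefore takes only countably many values on $[y_0,y_1]$, and must be constant. This contradicts $f'(y_0)=0\ne f'(y_1)$. ∎
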